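# Faster Line-Point Near Neighbor Queries for Local Paths of Bounded Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a data structure that finds an approximate $r$-near neighbor of a query segment among $N$ arbitrary points in a $d$-dimensional normed space. Suppose that point queries can be answered with space $N^{1+\sigma}$ and time $N^\rho$. With the same space, a segment of length $N^\alpha r$, where $0\le\alpha\le 1/2$, is answered in time
$$N^{\rho+\alpha\max\{0,\,1-\sigma-2\rho\}}.$$
These bounds omit factors $d^{O(1)}N^t$ for an arbitrarily small constant $t>0$. The approximation factor grows by an arbitrarily small constant, and each fixed query succeeds with high probability. The result extends to flats of constant dimension, with the diameter of the dataset in place of the length. We also prove a lower bound for randomized, data-dependent search trees whose node regions have subpolynomial VC-dimension. In this model, unrestricted lines require time $N^{(1-\sigma)/2-o(1)}$. Our bound is polynomially smaller whenever $\alpha<1/2$ and $\sigma+2\rho<1$. For $\rho=0$ and $\sigma<1$, no such tree improves our exponent $\alpha(1-\sigma)$ by more than a factor $1+2\alpha$.

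## 1 Introduction

A sample-based motion planner spends much of its time testing local paths for collisions. Pan, Chitta and Manocha [15] proposed to predict the outcome of a test from earlier samples close to the path. The prediction rests on a *line-point query*: given a line, find a stored configuration near it. Their Theorem 4 answers this query by locality-sensitive hashing (LSH), in time $O(N^\rho)$ and with probability at least $1/2-1/e$. However, their embedding adds a large constant to every squared distance. Its exponent therefore tends to 1 as the radius of the dataset grows relative to the search radius $r$.

Two other approaches have worst-case guarantees. One can place about $\Delta$ point queries along a segment of length $\Delta r$. This takes time at least $\Delta$, however much memory is available. Alternatively, one can use the structures for infinite lines in [2, 14], whose query bounds are at least $N^{1/2}$. We show that memory can be traded against the length of the path, and that the trade-off is better than any search tree of small VC-dimension can achieve for infinite lines.

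**Main Results:** We start from any point structure with space $N^{1+\sigma}$ and query time $N^\rho$, in any norm. In this summary we omit factors $d^{O(1)}N^t$ and an arbitrarily small loss in approximation.

- One structure of size $N^{1+\sigma}$ answers each segment of length $\Delta r$, $\Delta\ge1$, with high probability in time
$$N^\rho\cdot\min\{\Delta,\sqrt N\}^{\max\{0,\,1-\sigma-2\rho\}}.$$
No assumption is made on the data (Theorem 4). For example, take the Euclidean norm, approximation 3, space $N^{3/2}$ and $\Delta=N^{1/4}$. The two approaches above take time $N^{1/4}$ and $N^{1/2}$, and ours takes $N^{1/8}$.
- For flats of fixed dimension $k$ and data of diameter $N^\alpha r$, where $\alpha\le1/(k+1)$, the query exponent is $\rho+\alpha\max\{0,k-\sigma-(k+1)\rho\}$.
- Search trees of size $N^{1+\sigma}$ and VC-dimension $N^{o(1)}$ need query exponent at least $(k-\sigma)/(k+\lceil1/\alpha\rceil)$ on data of diameter $O(N^\alpha r)$. This holds already in a fixed dimension, where point queries are easy (Theorem 5).

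Section 2 discusses earlier work, and Section 3 introduces the notation and the method. Section 4 presents the data structure and Section 5 the lower bound. Section 6 compares exponents. The longer proofs for Section 4 are in the appendix.

## 2 Related Work

We review the known guarantees for line queries and the techniques on which our proofs build.

### 2.1 Line and Flat Queries

For Euclidean line queries with approximation $1+\varepsilon$, Andoni, Indyk, Krauthgamer and Nguyen [2] obtain time $d^3N^{1/2+t}$ and space $d^2N^{O(1/\varepsilon^2+1/t^2)}$. Mulzer, Nguyen, Seiferth and Stein [14] turn a Euclidean point structure with exponents $(\sigma,\rho)$ into a $k$-flat structure. Up to $d^{O(1)}N^t$, it has query time $N^{k/(k+1-\rho)}$ and space $N^{1+\sigma k/(k+1-\rho)}$. Neither bound improves when the query is short.

We take two ideas from these papers. A random projection to constant dimension estimates distances within a factor $N^t$, and a set lying close to a flat can be searched with few point queries.

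More recently, Xie, Yu and Liu [17] developed a proximity graph for line queries and evaluated it experimentally.

### 2.2 Range Searching

Simplicial partitions [12] and cuttings [7] yield the classical space–time trade-off for simplex range searching and its multi-level versions [13]. Theorem 2 is a form of this trade-off that also controls the sizes of the canonical sets, and its proof uses standard methods. Our main new ingredient is the multiscale construction of Theorem 3. It improves the trade-off for short queries, with exponents independent of the ambient dimension.

### 2.3 Lower Bounds

Chazelle [6] proved lower bounds for range searching on random points in the semigroup model. Erickson [10] studied hyperplane emptiness in partition graphs and obtained the tight planar trade-off $SQ^2=\Omega(N^2)$ between size $S$ and query time $Q$. Afshani and Cheng [1] treat semialgebraic reporting on a pointer machine.

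Our model differs from these. It permits errors and asks for only one approximate neighbor, but the structure must be a tree. Pestov [16] used VC-dimension to limit the power of indexing schemes. An integral-geometric inequality plays the role in our proof that hypercontractivity plays in [3].

## 3 Overview

### 3.1 Notations and Symbols

The dataset $P\subset\mathbb R^d$ has $N\ge2$ points. Distances, lengths and diameters refer to a norm $\|\cdot\|$ that can be evaluated in time $d^{O(1)}$. We write $|\cdot|$ for the Euclidean norm and use coordinates in which
$$|x|\le\|x\|\le\sqrt d\,|x|.$$
Such coordinates exist by John's theorem, and for $\ell_p$ norms a rescaling suffices.

The letter $k$ denotes the dimension of the query. Algorithms run on a real RAM with rounding and Gaussian sampling. Queries are chosen independently of the random choices of the structure. Implicit constants may depend on all parameters declared fixed.

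### 3.2 Point-Point Query

An *$(r,c)$-neighbor query* for a set $\Gamma$ asks for a point of $P$ within distance $cr$ of $\Gamma$, provided that some point of $P$ is within distance $r$.

**Definition 1.** A norm has a *$(c,\sigma,\rho)$ point structure* if, for every radius $r$ and every set of $n$ points, $(r,c)$-neighbor queries for points can be answered with space $d^{O(1)}n^{1+\sigma}$, time $d^{O(1)}n^\rho$ and success probability at least a positive constant.

Bounds in expectation suffice, since an expensive construction or query can be cut off.

**Theorem 1.** (Point-point query) [3] *Let $c>1$ and $\sigma,\rho\ge0$ satisfy*
$$c^2\sqrt\rho+(c^2-1)\sqrt\sigma\ \ge\ \sqrt{2c^2-1}.\tag{1}$$
*Euclidean $(r,c)$-neighbor queries for points can be answered, with constant success probability, using space $n^{1+\sigma+o(1)}+O(dn)$ and time $n^{\rho+o(1)}+dn^{o(1)}$.*

### 3.3 Trading Memory against Path Length

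We shrink a tube around the segment from radius $\Delta r$ to radius about $r$, by a factor $\lambda$ in each round. A round can be carried out in two basic ways. A *walk* visits $O(\lambda)$ grid cells along the segment, and stores each point once. A *table* identifies the relevant cells almost immediately, but stores each point many times.

Walking in a $1-\sigma$ fraction of the rounds would give time $\Delta^{1-\sigma}$. A fixed schedule does not control the space, because the dataset may branch only in the rounds assigned to tables. We therefore classify rounds by how strongly the data branch, and keep a separate space budget for each class. Rounds with little branching are handled by ordinary range searching.

## 4 Length-Sensitive Line-Point Query

We first solve a filtering problem in constant dimension and then apply it in $\mathbb R^d$. An *item* $p$ has coordinates $(\tau_p,x_p)\in\mathbb R^k\times\mathbb R^J$. A query is an affine map $g:\mathbb R^k\to\mathbb R^J$, and the *deviation* of $p$ is
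$$\operatorname{dev}(p)=|x_p-g(\tau_p)|_\infty .$$

### 4.1 Local Coordinates

The following standard consequence of greedy pivoting gives bounded coordinates to any set of items.

**Lemma 1.** *For fixed $k$ and a nonempty set $C$ of items, one can find in time $O(|C|)$ items $p_0,\dots,p_{k'}\in C$, with $k'\le k$, and vectors $u_p\in[-2^k,2^k]^{k'}$ for $p\in C$, such that*
$$\tau_p=\tau(u_p),\qquad\text{where }\tau(u)=\tau_{p_0}+\sum_{i=1}^{k'}u_i(\tau_{p_i}-\tau_{p_0}).$$

*Proof.* Choose $p_0$ arbitrarily. Let $p_i$ maximize the distance $h_i$ from $\tau_{p_i}$ to the affine hull of $\tau_{p_0},\dots,\tau_{p_{i-1}}$, and stop when this maximum is zero. Use the Gram–Schmidt basis of the vectors $\tau_{p_i}-\tau_{p_0}$. The $i$-th coordinate of every $\tau_p-\tau_{p_0}$ is at most $h_i$ in absolute value. It equals $h_i$ for $p_i$ and vanishes for earlier pivots. Hence $u=u_p$ satisfies $|u_i|\le1+\sum_{j>i}|u_j|$, which gives $|u_i|\le2^{k'-i}$. ∎

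We call $p_0,\dots,p_{k'}$ the *frame* of $C$. In the variable $u$, the frame lies at $0$ and the unit vectors. If an affine map $f$ has norm at most $R$ at these points, in any norm, then
$$\|f(u)-f(u')\|\le2kR\,|u-u'|_\infty .\tag{2}$$

### 4.2 Filters

A filter stores a list $\mathcal C$ of nonempty *canonical sets* of items and answers a query with pointers to some of them. Each canonical set will carry point structures. We therefore bound sums of powers of the set sizes.

**Theorem 2.** *Fix $k,J\ge1$, $\sigma\in[0,k]$ and $\eta>0$, and put $\rho_0=(k-\sigma)/(k+1)$. For $n$ items there is a filter whose construction time, space and sum $\sum_{C\in\mathcal C}|C|^{1+\sigma}$ are $O(n^{1+\sigma+\eta})$. Given $g$ and $\delta\ge0$, it partitions $\{p:\operatorname{dev}(p)\le\delta\}$ into canonical sets. The query time and the sum of $|C|^{\rho_0}$ over these sets are $O(n^{\rho_0+\eta})$.*

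From now on, let
$$\chi=\max\{0,\ k-\sigma-(k+1)\rho\}.$$

**Theorem 3.** (Length-sensitive filter) *Fix $k,J\ge1$, $\sigma\ge0$, $\rho\in[0,1]$ and $t>0$. There is a constant $K$ with the following property. For $n$ items and $\Delta\in[1,\infty]$, there is a filter whose construction time, space and sum $\sum_{C\in\mathcal C}|C|^{1+\sigma}$ are $O(n^{1+\sigma+t})$.*

*Suppose that $|g(\tau_p)-g(\tau_q)|_\infty\le\Delta$ for all items $p,q$. Then the sets returned for $g$ cover every item of deviation at most $1$, and contain only items of deviation at most $K$. The query time and the sum of $|C|^\rho$ over the returned sets are*
$$O\big(n^{\rho+t}\min\{\Delta,n^{1/(k+1)}\}^{\chi}\big).$$

Appendices 1 and 2 prove these theorems.

### 4.3 Queries in High Dimensions

**Theorem 4.** (Line-point query) *Fix $k\ge1$, $c\ge1$, $\sigma\ge0$, $\rho\in[0,1]$ and $\varepsilon,t>0$. Suppose that the norm has a $(c,\sigma,\rho)$ point structure. For every $P$ and $r>0$ there is a structure of size $d^{O(1)}N^{1+\sigma+t}$ that answers $(r,c+\varepsilon)$-neighbor queries in time*
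$$d^{O(1)}N^{\rho+t}\min\{\Delta,N^{1/(k+1)}\}^{\chi}$$
*for the following queries $\Gamma$:*

*(a) every $k$-flat, with $\Delta=1+\operatorname{diam}(P)/r$;*

*(b) when $k=1$, every segment, with $\Delta=1+\operatorname{length}(\Gamma)/r$.*

*Each fixed query succeeds with probability at least $1-1/N$, and a returned point is always within distance $(c+\varepsilon)r$ of $\Gamma$. In (b), the length need not be known in advance.*

The proof is in Appendix 3.

*Remark 1.* In Euclidean space, the bounds hold with approximation exactly $c>1$ for every pair $(\sigma,\rho)$ satisfying (1). Increase both exponents slightly, so that (1) holds for some $c'<c$, and apply Theorems 1 and 4 with $\varepsilon=c-c'$. The increases and the $o(1)$ terms are absorbed in $t$. In particular, at the balanced setting $\sigma=\rho=1/(2c^2-1)$, segments of length $N^\alpha r$ with $\alpha\le1/2$ have query exponent $\rho+\alpha\max\{0,1-3\rho\}$.

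## 5 Limits of Search Trees

In this section we show that a polynomial dependence on $\Delta$ is necessary for search trees when $\sigma<k$.

**Definition 2.** Let $\mathcal B$ be a class of sets of queries with VC-dimension at most $H\ge1$. A *search tree* over $\mathcal B$ is a rooted binary tree in which each leaf stores one data point and each node $v$ has a region $B_v\in\mathcal B$, contained in the region of its parent. A query visits the nodes whose regions contain it. It may return any point stored at a visited leaf.

The class $\mathcal B$ may depend on a random seed, but not on the data. The tree and its regions may depend arbitrarily on both. We make the usual measurability assumptions.

The model includes trees of polylogarithmic depth with algebraic tests of bounded complexity. It also includes polynomially many data-independent hash tables with keys of polylogarithmic length, each searched as a sorted list. In both cases $H$ is polylogarithmic.

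**Theorem 5.** *Fix integers $D>k\ge1$, an approximation factor $c\ge1$ and a probability $a>0$. There is $a_0>0$ such that the following holds for large $N$ and $r=a_0N^{-1/(D-k)}$. Suppose that, for every $N$-point subset of $[0,1]^D$, a randomized search tree with at most $S$ nodes answers each Euclidean $(r,c)$-neighbor query for a $k$-flat with probability at least $a$. Suppose that each query visits at most $Q\ge1$ nodes in expectation. Then*
$$SQ^D=\Omega\!\left(\frac{N^{k+1}}{(H\log^2N)^{D+1}}\right).$$
*For $k=1$ the same holds for segments contained in the cube.*

*Proof.* The statement for segments follows by replacing each line with its intersection with the cube. We may assume that $S\le N^{k+1}$ and that $H\log^2N$ is at most a sufficiently small constant times $N$, since otherwise the bound is trivial. Let $P$ consist of $N$ independent uniform points of the cube.

*Step 1: an integral inequality.* Let $\mu_p$ be the rotation-invariant probability measure on $k$-flats through $p$. Let $dF$ be the motion-invariant measure on $k$-flats, restricted to those meeting the cube. Its total mass is $O(1)$, and we write $|B|$ for the measure of a set $B$ of flats. For $E\subseteq[0,1]^D$, the $k$-plane transform estimate of Drury and Christ [8, 9], applied to the indicator of $E$, states that
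$$\int\operatorname{vol}_k(E\cap F)^{D+1}\,dF=O(\operatorname{vol}(E)^{k+1}).$$
With the usual normalization of $dF$, Fubini's theorem and Hölder's inequality give
$$\int_E\mu_p(B)\,dp=\int_B\operatorname{vol}_k(E\cap F)\,dF=O\Big(\operatorname{vol}(E)^{\frac{k+1}{D+1}}|B|^{\frac D{D+1}}\Big).\tag{3}$$

*Step 2: regions that serve many points are large.* Let $s_0$ be the largest power of two not exceeding $N^{-(k+1)}$. Let $M$ be an integer equal to a sufficiently large constant times $H\log N$. We claim that the following holds with probability $1-O(1/N)$. For every $B\in\mathcal B$ and every power of two $s\in[s_0,1]$, if $\mu_p(B)\ge s$ for $M$ points of $P$, then
$$s=O\big(N^{\frac{D-k}{D+1}}|B|^{\frac D{D+1}}\big).\tag{4}$$

By (3), it suffices to show that $E=\{p\in[0,1]^D:\mu_p(B)\ge s/2\}$ has volume at least $1/(2N)$. We use double sampling. Fix $s$. If some $B$ violates this assertion, an independent sample $P'$ of size $N$ avoids its set $E$ with probability at least $1/2$.

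Condition on the $N$ unordered pairs formed by corresponding points of $P$ and $P'$. Let $\nu$ be the average of their $2N$ measures $\mu_p$. A class of VC-dimension $H$ has a $\delta$-net of size $(2/\delta)^{O(H)}$ for the distance $\nu(B\triangle B')$ [11]. Take $\delta=s/(16N)$. A net element $B'$ close to $B$ satisfies $|\mu_p(B)-\mu_p(B')|\le s/8$ at all $2N$ points.

If $B$ is a violation and $P'$ avoids $E$, then at least $M$ of the $2N$ points have $\mu_p(B')\ge3s/4$, and all such points belong to $P$. For fixed $B'$ this has conditional probability at most $2^{-M}$. A union bound over the net and the $O(\log N)$ values of $s$ proves the claim.

*Step 3: a good outcome.* For $p\in P$, let $U_p$ be the union of the regions of the leaves storing $p$. Put $Z=\sum_p\mu_p(U_p)\le N$.

Draw a flat from $\mu_p$. Another data point lies within distance $cr$ of it with probability $O(N(cr)^{D-k})$. This is at most $a/2$ if $a_0$ is small. Otherwise $p$ is the only valid answer. Thus $\mathbb EZ\ge aN/2$, and $Z\ge aN/4$ with probability at least $a/4$.

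The query bound gives $\mathbb E\sum_v|B_v|=O(Q)$. By Markov's inequality, we can fix an outcome for which Step 2 holds, $Z\ge aN/4$, and $\sum_v|B_v|=O(Q)$.

*Step 4: charging.* Order the leaves. A leaf storing $p$ creates an entry for $p$. Its weight is the $\mu_p$-measure of the part of its region not covered by earlier leaves storing $p$. These weights sum to $Z$. Discard entries of weight below $s_0$, losing at most $Ss_0\le1$.

Process the tree from the leaves upward. A node $v$ collects its children's entries and merges entries for the same point by adding their weights. An entry for $p$ then has weight in $[s_0,\mu_p(B_v)]$. While $M$ entries have weights in one dyadic interval $[s,2s)$, remove them and make a *record* $(v,s)$. Pass the remaining entries to the parent.

Each node passes on $O(M\log N)$ entries. Since the tree is binary, each node makes $O(\log N)$ records. There are at most $S$ records in total, because entries are created only at leaves. The weight left at the root is $O(M\log N)$, which is at most $aN/8$ by our initial assumption. The records therefore account for weight $\Omega(N)$, and each satisfies (4). By Hölder's inequality,
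$$N=O\Big(M\sum_{(v,s)}s\Big)=O\Big(M\,N^{\frac{D-k}{D+1}}\,S^{\frac1{D+1}}\,(Q\log N)^{\frac D{D+1}}\Big).$$
Raising this to the power $D+1$ proves the theorem. ∎

*Remark 2.* Given $\alpha>0$, take $D=k+\lceil1/\alpha\rceil$. The instances have $\Delta=O(N^\alpha)$. If $H=N^{o(1)}$ and $S\le N^{1+\sigma}$ with $\sigma<k$, the query exponent is at least
$$\frac{k-\sigma}{k+\lceil1/\alpha\rceil}.$$
In fixed dimension and for $c>1$, a grid gives a point structure with linear space and logarithmic query time. Theorem 4 then gives the exponent $(k-\sigma)\min\{\alpha,1/(k+1)\}$. The two exponents agree for $\alpha\ge1$, and their ratio is always at most $1+(k+1)\alpha$.

## 6 Results

Table 1 compares query exponents for Euclidean segments with $c=3$. By (1), one can take $\rho=17/81$ with near-linear space, and $\rho=0$ when $\sigma\ge17/64$. For point queries along the segment we list $\alpha+(1-\alpha)\rho$, which charges each of the $\Delta$ queries for only $N/\Delta$ points.

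| Space exponent | $\alpha$ | Point queries along the segment | Mulzer et al. [14] | Theorem 4 | Lower bound for search trees |
|---|---|---|---|---|---|
| 1 | 1/4 | 0.407 | 0.559 | **0.355** | 0.200 |
| 1.5 | 1/10 | 0.100 | 0.500 | **0.050** | 0.045 |
| 1.5 | 1/4 | 0.250 | 0.500 | **0.125** | 0.100 |
| 1.5 | 1/2 | 0.500 | 0.500 | **0.250** | 0.167 |
| 1.9 | 1/4 | 0.250 | 0.500 | **0.025** | 0.020 |

*Table 1: Query exponents for segments of length $N^\alpha r$, rounded to three decimals. Arbitrarily small additive terms are omitted.*

## 7 Conclusion and Future Work

For segments of length $N^\alpha r$ with $\alpha\le1/2$, our query exponent exceeds the point exponent by $\alpha\max\{0,1-\sigma-2\rho\}$, for arbitrary data and in every norm.

Several questions remain. The upper and lower exponents in Remark 2 agree to first order as $\alpha\to0$, but differ for $0<\alpha<1$. The lower bound does not cover general data structures. Our guarantee, like that of [15], concerns one neighbor of a fixed query, whereas a planner may choose its queries adaptively. Finally, the hidden constants are large, and we make no claim about practical running times.

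## Appendix

### 1 Proof of Theorem 2

A hyperplane *crosses* a relatively open simplex if it meets the simplex without containing it. We use two results in $\mathbb R^{k+1}$. For constant $a\ge1$, both constructions take time $O(n)$. The constants in the combinatorial bounds do not depend on $a$.

- **Partitions [12].** A set of $n\ge a$ points can be divided into $O(a)$ classes of size at most $n/a$, each contained in a simplex, so that any hyperplane crosses $O(a^{k/(k+1)})$ of the simplices.
- **Cuttings [7].** Given $n$ hyperplanes, space can be divided into $O(a^{k+1})$ possibly unbounded simplices, each crossed by at most $n/a$ of the hyperplanes.

Coincident items are separated by a symbolic infinitesimal perturbation, with closed query halfspaces enlarged by a larger infinitesimal.

The condition $\operatorname{dev}(p)\le\delta$ is a conjunction of $2J$ inequalities $\pm(x_{p,j}-g_j(\tau_p))\le\delta$. Consider one of them. It places the point $(\tau_p,x_{p,j})\in\mathbb R^{k+1}$ in a halfspace. Dually, the halfspace is a point of $\mathbb R^{k+1}$ and the item is a hyperplane.

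Let $\theta=(k-\sigma)/k$, and let $b$ be a large constant. For $n\le b$, use singletons as canonical sets. Otherwise, partition the items with parameter $b^\theta$ and make each class canonical. For each class, construct a cutting of its dual hyperplanes with parameter $b^{1-\theta}$. For each simplex of the cutting, recurse on the items whose hyperplanes cross it. Among the other items of the class, those that satisfy the inequality throughout the simplex form a canonical set.

A query accepts or rejects each uncrossed class as a whole. In each crossed class it locates its dual point in the cutting, returns the corresponding canonical set, and recurses once.

There are $O(b^{\theta+(1-\theta)(k+1)})=O(b^{1+\sigma})$ subproblems, each of size at most $n/b$. A query enters $O(b^{\theta k/(k+1)})=O(b^{\rho_0})$ of them. Let $W(n)$ bound the three construction quantities in the theorem, and let $T(n)$ bound the two query quantities. Then
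$$W(n)\le Ab^{1+\sigma}W(n/b)+O_b(n^{1+\sigma}),\qquad T(n)\le Ab^{\rho_0}T(n/b)+O_b(n^{\rho_0}),$$
where $A$ does not depend on $b$. Choosing $b^{\eta'}\ge2A$ gives $W(n)=O(n^{1+\sigma+\eta'})$ and $T(n)=O(n^{\rho_0+\eta'})$.

As usual for multi-level structures [5, 13], build the structure for the next inequality on every canonical set. Since $|C|^{e+\eta'}\le n^{\eta'}|C|^e$ for every exponent $e$, each level multiplies the bounds by $O(n^{\eta'})$. Take $\eta'=\eta/(2J)$. ∎

### 2 Proof of Theorem 3

If $\chi=0$ or $\Delta\ge n^{1/(k+1)}$, apply Theorem 2 with parameter $\min\{\sigma,k\}$ and $\delta=1$. The bounds follow from $\sum|C|^{e'}\le n^{e'-e}\sum|C|^e$ for $e'\ge e$, and from $\rho_0=\rho+\chi/(k+1)$ when $\chi>0$.

Now assume $\chi>0$ and $\Delta<n^{1/(k+1)}$. Then $\sigma<k$ and $\chi=(k+1)(\rho_0-\rho)$.

**Parameters.** Choose $\epsilon\le\min\{1/2,\,t/(k+6)\}$ with $1/\epsilon$ a positive integer. Put
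$$h=k+1+1/\epsilon,\qquad E=k(h+1),\qquad E'=E/(k-\sigma).$$
Fix an integer
$$L\ge\epsilon^{-1}\max\{E/\epsilon^2,\ (k+1)E'/\epsilon^2,\ (k+2)h\},$$
and let
$$\eta=\epsilon/L,\qquad\lambda=\max\{\Delta^{1/L},2^{1/\epsilon}\},\qquad w_\ell=4(4k+3)^\ell\lambda^{L-\ell}.$$
Then $\Delta\le\lambda^L=O(\Delta)$, and
$$\lambda^{E/\epsilon^2},\quad\lambda^{(k+1)E'/\epsilon^2},\quad\lambda^{(k+2)h}\quad\text{are all }O(n^\epsilon).\tag{5}$$

We build a forest with levels $0,\dots,L$, whose nodes carry sets of items. A query maintains the following invariant.

> The visited sets at level $\ell$ cover all items of deviation at most 1, and contain only items of deviation at most $w_\ell$.

The canonical sets are those at level $L$. Thus $K=w_L=4(4k+3)^L$ is a constant.

**Roots.** Divide the items by a grid of side $\Delta$ on the coordinates $x_p$. A query takes any item $q$ and visits the nonempty cells meeting the cube of radius $2\Delta$ about $g(\tau_q)$. There are $O(1)$ such cells. They contain all items of deviation at most 1, and their items have deviation at most $4\Delta\le w_0$.

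**Cells of a node.** Consider a node at level $\ell<L$ with set $C$. Write $m=|C|$ and $w=w_\ell$. Using the frame of $C$, define
$$g_C(u)=x_{p_0}+\sum_iu_i(x_{p_i}-x_{p_0}),\qquad y_p=\frac{x_p-g_C(u_p)}w .$$
Divide $C$ into *cells* by a grid of side $1/\lambda$ on $(u_p,y_p)$, and choose a representative item in each nonempty cell. This does not depend on the query.

Suppose that a query visits the node, and put $f(u)=(g(\tau(u))-g_C(u))/w$. Then $\operatorname{dev}(p)=w|y_p-f(u_p)|_\infty$. By the invariant, $|f|_\infty\le1$ on the frame, so $f$ is $2k$-Lipschitz by (2). Deviations within one cell therefore differ by at most $(2k+1)w/\lambda$.

Call a cell *hit* if its representative has deviation at most $(2k+2)w/\lambda$. Since $w/\lambda\ge1$, every item of $C$ with deviation at most 1 lies in a hit cell. Every item in a hit cell has deviation at most $(4k+3)w/\lambda=w_{\ell+1}$. The invariant is therefore preserved if the visited children together consist of exactly the hit cells.

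The $u$-grid has $O(\lambda^k)$ relevant boxes. Over each box $f$ varies by at most $2k/\lambda$, so only $O(1)$ grid cells over it can be hit. Hence there are $O(\lambda^k)$ hit cells, and a sorted dictionary finds them in time $O(\lambda^k\log n)$.

**Children.** For each power of two $b\le m$, form the *group* of cells with sizes in $(m/(2b),m/b]$. It has fewer than $2b$ cells. Each nonempty group is processed in one of three ways.

- *Walk.* Each cell is a child. The query finds the hit cells in the dictionary.
- *Table.* Apply Theorem 2 to the representatives, with $k$ in place of $\sigma$. For each canonical set of representatives, the union of their cells is a child. The query uses $\delta=(2k+2)w/\lambda$.
- *Mixed step.* Proceed as for a table, but with the given $\sigma$.

The *drop* of the edge to a child $C'$ is $\xi=\log_\lambda(m/|C'|)$. Every child contains a cell of its group, and $\log_\lambda2\le\epsilon$. Hence
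$$0\le\xi\le\log_\lambda b+\epsilon,\qquad\text{and }\xi\ge\log_\lambda b\text{ for a walk}.\tag{6}$$
Assign two charges to each edge:

| Step | Space charge $s$ | Query charge $q$ |
|---|---|---|
| Walk | $-\sigma\xi$ | $k-\rho\xi$ |
| Table | $(k-\sigma)\xi$ | $-\rho\xi$ |
| Mixed | $0$ | $\chi$ |

**Choice of step.** If $\log_\lambda b\le k+1$, use a mixed step. If $\log_\lambda b>h$, call the group *light* and use a walk.

Every other group has a *type* $j\in\{0,\dots,\epsilon^{-2}-1\}$, defined by
$$\beta_j<\log_\lambda b\le\beta_j+\epsilon,\qquad\beta_j=k+1+j\epsilon.$$
Its edges inherit this type. The *balance* of type $j$ at a node is the sum of the space charges of the type-$j$ edges on the path from the root. For a group of type $j$, use a walk if this balance is positive, and a table otherwise.

A positive balance cannot increase, and a nonpositive balance cannot decrease. By (6), one edge changes a balance by at most $E$. Thus every balance lies in $[-E,E]$.

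**Bounds at one node.** We claim that the children from one group satisfy
$$\sum_{\text{all }C'}|C'|^{1+\sigma}\lambda^{-s}=O(n^\eta m^{1+\sigma}),\qquad\sum_{\text{visited }C'}|C'|^\rho\lambda^{-q}=O(n^\eta m^\rho).\tag{7}$$

For a walk, the first sum is $m^\sigma\sum|C'|\le m^{1+\sigma}$. The second has $O(\lambda^k)$ terms, each equal to $m^\rho\lambda^{-k}$.

For the other steps, a child made of $i$ cells has size at most $im/b$. For a table, Theorem 2 gives $\sum i^{k+1}=O(b^{k+1+\eta})$. The first sum equals $m^{\sigma-k}\sum|C'|^{k+1}$, so it has the required bound. The second has $O(b^\eta)$ terms, each equal to $m^\rho$.

For a mixed step, $\sum i^{1+\sigma}=O(b^{1+\sigma+\eta})$ gives the first bound. The visited children satisfy $\sum i^\rho\le\sum i^{\rho_0}=O(b^{\rho_0+\eta})$. Hence $\sum|C'|^\rho=O(n^\eta m^\rho b^{\rho_0-\rho})$. Since $b\le\lambda^{k+1}$, we have $b^{\rho_0-\rho}\le\lambda^\chi$. This proves (7).

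**Charges along a path.** Fix a path starting at a root. Each type contributes at most $E$ to its total space charge, and the remaining edges contribute at most zero. The total space charge is therefore at most $E/\epsilon^2$.

For the query charge, consider one type $j$. Suppose that the path has $\omega$ walks and $\nu$ tables of this type, with total drops $X_W$ and $X_T$. Put $X=X_W+X_T$ and $\theta=(k-\sigma)/k$. The lower bound on the balance says that
$$(k-\sigma)X_T-\sigma X_W\ge-E,$$
or equivalently $X\ge X_W/\theta-E'$. Together with (6), this gives
$$\frac{\omega\beta_j}\theta-E'\ \le\ X\ \le\ (\omega+\nu)(\beta_j+2\epsilon).\tag{8}$$
Since $\beta_j\ge k+1\ge2$, it follows that $\omega/\theta\le(1+\epsilon)(\omega+\nu)+E'$. Using the left inequality of (8) once more, the query charge of these edges is
$$k\omega-\rho X\ \le\ \frac\omega\theta\big(k\theta-(k+1)\rho\big)+E'\ =\ \frac{\chi\omega}\theta+E'\ \le\ \chi(1+\epsilon)(\omega+\nu)+(k+1)E'.$$

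Each mixed edge has query charge $\chi$. Each edge from a light group has query charge at most $k$ and drop greater than $1/\epsilon$. The drops along a path sum to at most $\log_\lambda n$, so there are at most $\epsilon\log_\lambda n$ such edges. The total query charge is therefore at most
$$\chi(1+\epsilon)L+(k+1)E'/\epsilon^2+k\epsilon\log_\lambda n.\tag{9}$$

**Total cost.** Each node has $O(\log n)$ groups. Iterating (7) over at most $L$ levels loses a factor $(O(n^\eta\log n))^L=O(n^{2\epsilon})$. By (5), (9) and $\Delta^{\chi\epsilon}\le n^\epsilon$,
$$\sum_{\text{all nodes}}|C|^{1+\sigma}=O(n^{1+\sigma+3\epsilon}),\qquad\sum_{\text{visited nodes}}|C|^\rho=O(n^{\rho+(k+4)\epsilon}\Delta^\chi).$$
These sums also bound the numbers of stored and visited nodes.

Theorem 2 is applied only to sets of fewer than $2\lambda^h$ representatives. By (5), each such structure takes time $O(n^\epsilon)$ to build or query. Building a node thus takes time $O((m+n^\epsilon)\log n)$, plus the time to write its children. Visiting it takes time $O(n^\epsilon\log^2n)$. The choice of $\epsilon$ gives all the stated bounds. ∎

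### 3 Proof of Theorem 4

We may assume $\varepsilon\le1$. Put $\delta=\varepsilon/(4c)$ and $r'=(1+\delta)r$.

**Step 1: assigning a parameter to each point.** Take a $d\times k$ matrix whose columns span the directions of the query. Choose $k$ rows with a largest absolute determinant, and parametrize the affine hull of the query as $\gamma(\tau)$ by these $k$ coordinates. A segment of length zero may be given any direction. By Cramer's rule, the linear part of $\gamma$ has entries in $[-1,1]$, so
$$\|\gamma(\tau)-\gamma(\tau')\|\le kd\,|\tau-\tau'|_\infty.$$
We build a separate structure for each of the at most $d^k$ choices of rows. In it, $\tau_p$ consists of the chosen coordinates of $p$.

Suppose that $\|p^*-\gamma(\tau^*)\|\le r$, where $p^*\in P$ and $\gamma(\tau^*)\in\Gamma$. Then $|\tau^*-\tau_{p^*}|_\infty\le r$. Let $\zeta=\delta r/(kd)$. The query tries all $d^{O(1)}$ shifts $z\in\zeta\mathbb Z^k$ with $|z|_\infty\le r+\zeta$, using the maps $\gamma_z(\tau)=\gamma(\tau+z)$. One shift satisfies $|\tau_{p^*}+z-\tau^*|_\infty\le\zeta$, and hence
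$$\|p^*-\gamma_z(\tau_{p^*})\|\le r'.\tag{10}$$

For a flat, we search all of $P$. The points $\gamma_z(\tau_p)$ lie on $\Gamma$ and form a set of diameter at most $kd\operatorname{diam}(P)$.

For a segment $\Gamma=\gamma(I)$, we search only those $p$ for which $\tau_p+z$ is within $\zeta$ of the interval $I$. For the shift in (10), these include $p^*$. A one-dimensional range tree [4] represents them as $O(\log N)$ stored subsets, and each point belongs to $O(\log N)$ stored subsets. The corresponding points $\gamma_z(\tau_p)$ lie within $\delta r$ of $\Gamma$ and form a set of diameter at most $\operatorname{length}(\Gamma)+2\delta r$.

In both cases, $\gamma_z$ varies by at most $2kd\Delta r$ on each searched subset. The following construction is applied to every stored subset.

**Step 2: projection.** Let $t'=t/(4k+4)$, $J=\lceil2/t'\rceil$ and $\Lambda=AdN^{t'}$, where $A$ is a large constant. Draw a $J\times d$ matrix $G$ of independent standard Gaussians, and let $\Lambda_0$ be the largest Euclidean norm of its rows. Put
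$$x_p=\frac{Gp}{\Lambda_0r'},\qquad g=\frac{G\gamma_z}{\Lambda_0r'}.$$
We always have $|Gv|_\infty\le\Lambda_0\|v\|$. Thus $g$ varies by at most $2kd\Delta$ on a searched subset, and $\operatorname{dev}(p^*)\le1$ for the shift in (10).

Build the filter of Theorem 3, with $t'$ in place of $t$, for each power of two up to $N$ and for $\infty$. The query uses the smallest of these parameters that is at least $2kd\Delta$. For the shift in (10), it obtains a canonical set $C^*$ containing $p^*$.

For a fixed vector $v$, the Gaussian density bound gives $\Pr[\,|Gv|_\infty<|v|/\Lambda\,]\le\Lambda^{-J}$. Also, $\Pr[\Lambda_0>\Lambda]\le2Jd\,e^{-\Lambda^2/(2d)}$. Apply the first bound to the $N$ vectors $p-\gamma_z(\tau_p)$ for the shift in (10), which does not depend on $G$. If $A$ is large, then with probability at least $1-1/(2N)$ none of these events occurs. Every $p\in C^*$ has deviation at most $K$, so in that case
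$$\|p-\gamma_z(\tau_p)\|\le R:=\sqrt d\,K\Lambda^2r'\qquad\text{for all }p\in C^*.\tag{11}$$

**Step 3: point queries.** For each canonical set $C$, use its frame to define
$$\gamma_C(u)=p_0+\sum_iu_i(p_i-p_0),\qquad e_p=p-\gamma_C(u_p).$$
Divide $C$ into boxes by a grid of side $\delta r/(2kR)$ on $u_p$. There are $d^{O(1)}N^{2kt'}$ boxes. For each nonempty box, store one of its parameter vectors $\bar u$. Also store $O(\log N)$ independent point structures on its residuals $e_p$, with radius $(1+2\delta)r$.

For each returned set $C$, the query forms the affine map $\varphi(u)=\gamma_z(\tau(u))-\gamma_C(u)$. It queries the structures of every box of $C$ at the point $\varphi(\bar u)$. It accepts a candidate $p$ if
$$\|p-\gamma_z(\tau_p)\|\le c(1+2\delta)r+\delta r.\tag{12}$$
An accepted point is within distance $c(1+2\delta)r+2\delta r\le(c+\varepsilon)r$ of $\Gamma$.

Assume (11), and consider $C^*$. The map $\varphi$ has norm at most $R$ on the frame. By (2), it varies by at most $\delta r$ within a box. Moreover,
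$$e_p-\varphi(u_p)=p-\gamma_z(\tau_p).$$
In the box of $p^*$, (10) therefore gives $\|e_{p^*}-\varphi(\bar u)\|\le(1+2\delta)r$. The box and its query point are independent of the random choices in the point structures. With probability at least $1-1/(2N)$, one copy returns a residual within $c(1+2\delta)r$ of $\varphi(\bar u)$. Its point satisfies (12). The total failure probability is at most $1/N$.

**Cost.** The boxes partition each canonical set. By Theorem 3, the total space is
$$d^{O(1)}N^{1+\sigma+t'}\log^{O(1)}N.$$
Searching a returned set $C$ takes time $d^{O(1)}N^{2kt'}|C|^\rho\log N$. Summing over the returned sets, subsets and shifts gives query time
$$d^{O(1)}N^{\rho+(2k+1)t'}\min\{\Delta,N^{1/(k+1)}\}^\chi\log^{O(1)}N.$$
Since $(2k+1)t'<t$, both bounds are as claimed. ∎
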